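# Weighted importance sampling for off-policy LSTD(λ) with optimal quadratic complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

WIS-LSTD(λ), due to Mahmood, van Hasselt and Sutton (2014), brings weighted importance sampling to off-policy learning with $m$ linear features. Its incremental form costs $O(m^3)$ operations per step, against $O(m^2)$ for conventional LSTD(λ), and its authors left open whether the gap can be closed. We close it in two steps. First, we show that the algorithm amounts to solving linear systems with a polynomial matrix that grows by one row and column at a time. Second, we show that this problem reduces to an instance of itself that is smaller by a constant factor. The resulting implementation uses $O(m^2)$ memory and $O(m^2)$ arithmetic operations at every step. On every data stream it returns exactly the WIS-LSTD(λ) estimates, with probability one over its own random choices. It uses neither fast matrix multiplication nor fast Fourier transforms. We also give a deterministic $O(m^2)$ variant that does use fast matrix multiplication, and a matching $\Omega(m^2)$ lower bound.

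## 1 WIS-LSTD(λ) and its computational cost

Off-policy learning evaluates a target policy from data generated by a different policy, and importance sampling corrects for the mismatch. *Weighted* importance sampling (WIS) normalizes by the sum of the importance-sampling ratios instead of the number of samples, which usually lowers the variance. Mahmood, van Hasselt and Sutton (2014) extended WIS to linear function approximation with the following algorithm, called WIS-LSTD(λ).

The learner starts with a feature vector $\phi_0\in\mathbb R^m$. At step $t=0,1,\dots$ it receives a ratio $\rho_t$, a reward $R_{t+1}$, the next feature vector $\phi_{t+1}$, and discounting and bootstrapping parameters $\gamma_{t+1},\lambda_{t+1}$. It computes

$$e_t\doteq\rho_t(\phi_t+\gamma_t\lambda_te_{t-1}),\tag{1}$$

$$b_{t+1}\doteq b_t+R_{t+1}e_t+(\rho_t-1)u_t,\qquad u_{t+1}\doteq\gamma_{t+1}\lambda_{t+1}(\rho_tu_t+R_{t+1}e_t),\tag{2}$$

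$$A_{t+1}\doteq A_t+e_t(\phi_t-\gamma_{t+1}\phi_{t+1})^\top+(\rho_t-1)V_t,\tag{3}$$

$$V_{t+1}\doteq\gamma_{t+1}\lambda_{t+1}\big(\rho_tV_t+e_t(\phi_t-\phi_{t+1})^\top\big),\tag{4}$$

$$\theta_{t+1}\doteq A_{t+1}^{-1}b_{t+1}.\tag{5}$$

Here $e_{-1}$, $u_0$, $b_0$ and $V_0$ are zero, and $A_0=\epsilon I$ for a regularization parameter $\epsilon\ge0$. Theorem 8 of Mahmood et al. (2014) states that these recursions, with $\epsilon=0$, solve their importance-weighted least-squares problem at every time step.

Solving (5) takes $O(m^3)$ operations. Conventional LSTD(λ) avoids this cost because its matrix changes by rank one, so the Sherman–Morrison formula updates the inverse in $O(m^2)$ operations (see Geist & Scherrer 2014). In (3), however, the term $(\rho_t-1)V_t$ can have full rank. Mahmood et al. left open whether an $O(m^2)$ implementation exists. Mahmood and Sutton (2015) later designed WIS-based algorithms of linear complexity, but those compute different estimates. We show that the estimates (5) themselves can be computed in $O(m^2)$ operations per step (Theorem 4), and that this is optimal (Theorem 6).

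We count arithmetic operations and comparisons on real numbers, and a memory cell holds one number. Our implementation makes independent random draws, which are uniform either on $\{1,\dots,Z\}$ or on $[0,1]$. We write $Z=\infty$ in the second case, so that a failure probability of the form $c/Z$ is then zero.

## 2 WIS-LSTD(λ) as a growing polynomial matrix

In this section we remove the full-rank term from the update. The idea is to follow the whole matrix pencil

$$P_t(z)\doteq A_t+zV_t,$$

where $z$ is an indeterminate. Adding $z$ times (4) to (3) gives

$$P_{t+1}(z)=P_t(\mu_t+\kappa_tz)+e_tw_t(z)^\top,\tag{6}$$

where

$$\mu_t\doteq\rho_t-1,\qquad\kappa_t\doteq\gamma_{t+1}\lambda_{t+1}\rho_t,\qquad w_t(z)\doteq\phi_t-\gamma_{t+1}\phi_{t+1}+z\gamma_{t+1}\lambda_{t+1}(\phi_t-\phi_{t+1}).$$

Each step is therefore a substitution for the variable followed by a rank-one change, and $\theta_t$ solves $P_t(0)\theta=b_t$. The substitution is not invertible when $\kappa_t=0$, which happens, for example, at the end of every episode.

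We express (6) through the following *bordering problem*. A square polynomial matrix $F(z)$ is to be maintained under two kinds of requests.

- An *update* may first *freeze* $F$ at a given real number $\zeta$, replacing $F(z)$ by the constant matrix $F(\zeta)$. It then appends one row and one column of polynomials.
- A *query* gives a real number $\zeta$ and a vector $c$. The answer is $F(\zeta)^{-1}c$, or "singular" if $F(\zeta)$ is singular.

Start at any time $s$ with $F=P_s$, $\alpha=0$ and $\beta=1$. For $t\ge s$ we keep the invariant

$$F(z)=\begin{bmatrix}X(z)&U\\W(z)&-I\end{bmatrix},\qquad P_t(z)=\bar P(\alpha+\beta z),\quad\text{where }\bar P\doteq X+UW,\quad\beta\ne0.\tag{7}$$

To process step $t$, put $\alpha'\doteq\alpha+\beta\mu_t$. If $\kappa_t\ne0$, put $\beta'\doteq\beta\kappa_t$. Otherwise freeze $F$ at $\alpha'$ and put $\beta'\doteq1$. In both cases we now have $P_t(\mu_t+\kappa_tz)=\bar P(\alpha'+\beta'z)$. Next append the column $e_t$ to $U$, append the row $w_t\big((z-\alpha')/\beta'\big)^\top$ to $W$, and enlarge the block $-I$. By (6), the invariant holds at time $t+1$ with $\alpha',\beta'$.

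Because $\bar P$ is a Schur complement in $F$, the matrix $F(\alpha)$ is singular exactly when $A_t$ is. Otherwise $\theta_t$ consists of the first $m$ entries of $F(\alpha)^{-1}(b_t;0)$, where a semicolon denotes vertical stacking. One step of WIS-LSTD(λ) thus needs one update, one query and $O(m)$ further operations, as long as $t-s=O(m)$. The matrix $F$ has degree at most one and order $m+t-s$.

## 3 Analysis of reductions of polynomial matrices

We solve the bordering problem by exchanging order for degree. The *corank* of a square real matrix is the dimension of its null space.

**Definition.** Let $F$ be an $n\times n$ polynomial matrix. An *$r$-reduction of $F$ of width $h$* consists of a scalar polynomial $q$ and polynomial matrices $E,N,H,D$ of sizes $n\times n$, $n\times h$, $h\times n$, $h\times h$, such that the following hold after evaluation at any real number.

- **(R1)** If $q=0$, then $F$ has corank greater than $r$.
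- **(R2)** If $q\ne0$, then for every $c\in\mathbb R^n$ the map $y\mapsto Ec+Ny$ is a bijection from $\{y:Dy+Hc=0\}$ onto $\{x:Fx=qc\}$.

These conditions are pointwise. Freezing $F$ and its reduction at the same point therefore gives a reduction of the frozen matrix.

Suppose that $F$ is later bordered by further rows and columns. We associate with the bordered matrix $F_+$ a matrix $F'$:

$$F_+\doteq\begin{bmatrix}F&U\\W&C\end{bmatrix},\qquad F'\doteq\begin{bmatrix}D&-HU\\WN&qC-WEU\end{bmatrix}.\tag{8}$$

Appending a row and column to $F_+$ appends a row and column to $F'$ and changes none of its existing entries. In Theorem 1 we show that queries about $F_+$ can be passed to $F'$. In Theorem 2 we show that every polynomial matrix has a small reduction that is cheap to find.

**Theorem 1.** *Let $(q,E,N,H,D)$ be an $r$-reduction of $F$, let $C$ in (8) have order at most $r$, and evaluate everything at a real number. If $q=0$, then $F_+$ is singular. If $q\ne0$, then $F_+$ is singular exactly when $F'$ is. In the nonsingular case, the solution of $F_+(x;x')=(c_1;c_2)$ is given by*

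$$F'\begin{bmatrix}y\\y'\end{bmatrix}=\begin{bmatrix}-Hc_1/q\\c_2-WEc_1/q\end{bmatrix},\qquad x=E(c_1/q-Uy')+Ny,\qquad x'=qy'.\tag{9}$$

**Theorem 2.** *Let $r,d\ge1$ be integers, let $k\doteq32r$, and suppose $d\le k$. There is a randomized procedure that takes any square polynomial matrix $F$ of order at most $k$ and degree at most $d$, and returns a tuple $(q,E,N,H,D)$ of width $3r$ and degree at most $16d$. It always uses $O(k^3d\log(2d))$ operations and $O(k^2d)$ memory. With probability at least $1-3kd/Z$, the tuple is an $r$-reduction of $F$.*

Both theorems are proved in the Appendix.

With these parameters, $F'$ has order at most $4r=k/8$. If the borders have degree at most $d$, then $F'$ has degree at most $18d$. The size parameter $k^2d$ is thus multiplied by $18/64$, and this saving drives the algorithm. The scalar $q$ absorbs the points at which $F$ loses much of its rank, so no genericity assumption on $F$ is needed.

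## 4 A new implementation of WIS-LSTD(λ)

A reduction is valid for only $r$ updates, so it must be renewed. We first explain how to renew it without ever taking a long step, using the global rebuilding technique of Overmars (1983).

Suppose that a *temporary* structure can be built from the current matrix in $\mathsf B$ operations, and then accepts $r$ updates at $\mathsf T$ operations each, where $r$ is a multiple of 4. We also store the matrix explicitly. The first temporary structure serves the first $r$ updates. After every $r/2$ updates, we copy the explicit matrix, begin to queue incoming updates, and proceed as follows.

1. During the next $r/4$ updates, build a new temporary structure from the copy, spreading the work evenly.
2. During the following $r/4$ updates, give the new structure two queued updates at a time.
3. The new structure is now current and has absorbed $r/2$ updates. It replaces the old one and serves the next $r/2$ updates.

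At most two temporary structures exist at once, and a query goes to only one of them. Apart from updating and copying the explicit matrix, an update costs at most

$$3\mathsf T+O(\mathsf B/r).\tag{10}$$

Next we construct a hierarchy of structures for the bordering problem. Let $k_0\ge2^{12}$ be a power of two, and define

$$k_j\doteq k_0/8^j,\qquad d_j\doteq18^j,\qquad\eta_j\doteq(j+1)k_j^2d_j=(j+1)(18/64)^jk_0^2.$$

Level $j$ handles matrices of order at most $k_j$ and degree at most $d_j$. Let $\ell$ be the first index with $k_\ell^3\le k_0^2$. Level $\ell$ only stores its matrix. It answers a query by evaluation and Gaussian elimination, in $O(\eta_\ell+k_0^2)$ operations.

For $j<\ell$ we have $8^j<k_0^{1/3}$, and hence $k_j>k_0^{2/3}>64^j\ge d_j$. Also $k_j>2^8$, so $r\doteq k_j/32$ is a multiple of 4. Write $k=k_j$ and $d=d_j$. Level $j$ applies global rebuilding to the following temporary structure.

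*Building.* Compute a reduction of the current matrix by Theorem 2. Store $q,E,N,H$, and later $U$ and $W$, by their values at the nodes $0,1,\dots,18d$. Computing these values takes $O(k^2d^2)=O(k^3d)$ operations. Then initialize a level-$(j+1)$ structure, the *child*, with the matrix $D$. The child will always hold $F'$, whose order and degree are at most $k_{j+1}$ and $d_{j+1}$.

*Freezing at $\zeta$.* Compute the Lagrange interpolation weights for $\zeta$ in $O(d^2)$ operations. Use them to replace every stored polynomial by its value at $\zeta$, in $O(k^2d)$ operations. Pass the freeze to the child.

*Appending a row and column.* Evaluate the $O(k)$ new entries at the nodes, in $O(kd^2)$ operations. At each node, the new row and column of $F'$ require a constant number of matrix–vector products, for a total of $O(k^2d)$ operations. Interpolate these $O(k)$ entries in $O(kd^2)$ operations and pass them to the child.

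*Answering a query at $\zeta$.* Evaluate the stored polynomials at $\zeta$ in $O(k^2d)$ operations. If $q(\zeta)=0$, answer "singular". Otherwise query the child once and apply Theorem 1.

Since $d\le k$, each of the last three procedures costs $O(k^2d)$ outside the child. Let $\mathsf B_j$, $\mathsf T_j$, $\mathsf Q_j$ and $\mathsf S_j$ be the initialization cost, update cost, query cost and memory of level $j$. Theorem 2 gives $\mathsf B_j\le\mathsf B_{j+1}+O(k_j\eta_j)$. The numbers $k_j\eta_j$ decrease geometrically, so $\mathsf B_j=O(k_j\eta_j)$ and $\mathsf B_j/r=O(\eta_j)$. By (10),

$$\mathsf T_j\le3\mathsf T_{j+1}+O(\eta_j),\qquad\mathsf Q_j\le\mathsf Q_{j+1}+O(\eta_j),\qquad\mathsf S_j\le2\mathsf S_{j+1}+O(\eta_j),$$

with absolute implied constants. Therefore $\mathsf T_0$, $\mathsf Q_0$ and $\mathsf S_0$ are all at most a constant times

$$k_0^2+\sum_{j\ge0}3^j\eta_j=k_0^2+k_0^2\sum_{j\ge0}(j+1)\Big(\frac{27}{32}\Big)^j=O(k_0^2).\tag{11}$$

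**Theorem 3.** *The bordering problem for matrices of degree at most one and order at most $k_0$ can be solved with $O(k_0^3)$ operations for initialization, $O(k_0^2)$ operations for each update or query, and $O(k_0^2)$ memory. Each answer is correct with probability at least $1-4k_0^2/Z$.*

*Proof.* The costs were derived above. They hold whatever numbers are drawn, because the procedure of Theorem 2 always respects its bounds on time, width and degree.

A query passes through one temporary structure at each level $j<\ell$. Which structures these are depends only on the number of updates so far. Each was built from its level's explicit matrix, so it is unaffected by failures of its predecessors at that level. By Theorem 1 and induction from level $\ell$ to level 0, the answer is correct if these $\ell$ calls of the procedure succeeded. Each call makes fresh draws after its input is fixed. The probability that one of them fails is thus at most $\sum_{j<\ell}3k_jd_j/Z\le\sum_j3k_j^2/Z\le4k_0^2/Z$. ∎

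It remains to keep the matrix (7) from growing indefinitely. Let $k_0$ be the least power of two that is at least $\max(5m,2^{12})$. Section 2 and Theorem 3 give a temporary structure that is built from $P_s$ in $O(m^3)$ operations and serves $r=4m$ steps at $O(m^2)$ operations each. We maintain $P_t$ and $b_t$ explicitly by (1)–(4), which takes $O(m^2)$ operations per step, and apply global rebuilding once more. This completes the implementation.

**Theorem 4.** *After a data-independent initialization of $O(m^3)$ operations, the implementation above uses $O(m^2)$ memory and $O(m^2)$ operations at every step. For every data stream and every $t$, with probability at least $1-O(m^2/Z)$, it returns the WIS-LSTD(λ) estimate $\theta_t$ of (1)–(5) if $A_t$ is nonsingular, and reports "singular" otherwise. With continuous draws, it is correct at all times simultaneously with probability one.*

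*Proof.* The costs follow from (10) with $\mathsf B=O(m^3)$, $\mathsf T=O(m^2)$ and $r=4m$. Correctness at time $t$ follows from the invariant (7) and Theorem 3. For $Z=\infty$, the failure events form a countable family of null sets. ∎

The data may depend on earlier outputs, since a successful reduction is valid for all later borders and query points. The construction also applies to any pencil that evolves as in (6), with queries at arbitrary points. For example, taking $P(z)=A+zI$, $\mu=0$ and $\kappa=1$ gives recursive least squares, or conventional LSTD(λ), with a regularization parameter chosen freely at each step and at $O(m^2)$ cost.

The closest earlier algorithms maintain the Frobenius normal form of a changing matrix, from which shifted systems can be solved. Frandsen and Sankowski (2011) handle a rank-one update in $O(\iota m^2\log m)$ randomized time, where $\iota$ is the number of invariant factors. Karczmarz and Sankowski (2023) obtain quadratic time up to logarithmic factors in the generic case $\iota=1$. Van den Brand, Karczmarz and Patel (2026) obtain subquadratic time for single-entry updates, again in the generic case. These methods maintain more information than ours, but their bounds do not give Theorem 4. For rank-one updates they carry logarithmic factors. Moreover, the matrix $A_t^{-1}V_t$ has $m$ invariant factors whenever $V_t=0$, and a step with $\kappa_t=0$ is in general not a low-rank change of the pencil.

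Exchanging order for degree is a known technique for static problems (Jeannerod & Villard 2005). Geometrically decreasing costs were used by Pernet and Storjohann (2007) and by Neiger and Pernet (2021) to remove a logarithmic factor from the computation of the characteristic polynomial. What we add is a form of this exchange that holds for every matrix and survives bordering and freezing, so that it can be applied recursively online.

## 5 A deterministic variant and a lower bound

Two questions remain: whether randomness is needed, and whether one can do better than $m^2$. In Theorem 5 we remove randomness, at the price of using asymptotically fast matrix multiplication. The proof combines (6) with the lazy Woodbury updates familiar from dynamic matrix inversion (Sankowski 2004). In Theorem 6 we show that quadratic cost is necessary. That proof adapts the classical transcendence-degree argument for computation with preprocessing (see Winograd 1970, and Frandsen, Hansen & Miltersen 2001 for dynamic algebraic lower bounds).

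**Theorem 5.** *Suppose that every $A_t$, $t\ge0$, is nonsingular. Then, after initialization, the estimates (5) can be computed deterministically in $O(m^2)$ operations at every step.*

**Theorem 6.** *Let $t\ge m$. Consider an online algorithm that uses $+,-,\times,\div$ and comparisons, and that returns $\theta_{t+1}$ correctly with positive probability on every data stream for which it is defined. In the worst case, the two steps that output $\theta_t$ and $\theta_{t+1}$ together use at least $m(m+1)/4$ arithmetic operations. This holds regardless of the memory and computation used earlier.*

Both theorems are proved in the Appendix.

## 6 Conclusion

The worst-case per-step arithmetic complexity of WIS-LSTD(λ) is $\Theta(m^2)$, which answers the question of Mahmood et al. (2014). We first showed that the full-rank correction in the algorithm is a substitution in a matrix pencil. We then showed that such a pencil can be maintained by a hierarchy of polynomial matrices whose costs decrease geometrically. The results concern exact arithmetic. The constants are large, and we have not studied rounding errors or run experiments. A numerically stable implementation with the same complexity remains to be found.

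## Appendix

### A.1 Proof of Theorem 1

Let $C$ have order $j\le r$. Adding $j$ rows and $j$ columns raises the rank by at most $2j$ and the order by $j$. Hence the corank of $F_+$ is at least the corank of $F$ minus $j$. If $q=0$, this is positive by (R1).

Now let $q\ne0$, and write $x'=qy'$. The first block row of the system becomes $Fx=qc$ with $c\doteq c_1/q-Uy'$. By (R2), its solutions are in bijection with the vectors $y$ satisfying

$$Dy-HUy'=-Hc_1/q,$$

through $x=Ec+Ny$. Substituting this expression into the second block row, $Wx+Cx'=c_2$, gives

$$WNy+(qC-WEU)y'=c_2-WEc_1/q.$$

Thus (9) is a bijection between the solution sets of the two systems. Taking $c_1=0$ and $c_2=0$ shows that $F_+$ and $F'$ are singular together. ∎

### A.2 Proof of Theorem 2

We write $\mathbf 1_j$ for the $j$th standard basis vector. We use the Schwartz–Zippel lemma: a nonzero polynomial of degree $\delta$ in the random draws vanishes with probability at most $\delta/Z$.

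We need two lemmas. Both are known in substance, and we prove them in the form required here. The first is a genericity property of block Krylov spaces (compare Kaltofen & Villard 2004). Its degree-balancing step is due to Rosenbrock (1970).

**Lemma 1.** *Let $F^*$ be an $n\times n$ polynomial matrix of degree $d\ge1$ with invertible leading coefficient, and let $h,L$ be positive integers with $hL\ge nd$. Let $\mathcal M\doteq\mathbb R[z]^n/F^*\mathbb R[z]^n$. Let $f_1,f_2,\dots$ be the monic invariant factors of $F^*$, ordered so that $f_{i+1}$ divides $f_i$, with $f_i\doteq1$ for $i>n$, and put $f\doteq f_{h+1}$. Draw the coefficients of an $n\times h$ matrix $B$ of degree less than $d$ at random. Let $\mathcal S\subseteq\mathcal M$ be the submodule generated by its columns $B_j$. With probability at least $1-nd/Z$, the elements $z^iB_j$ with $0\le i<L$ span $\mathcal S$ over $\mathbb R$, and $f\mathcal M\subseteq\mathcal S$.*

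*Proof.* By division with remainder, every element of $\mathcal M$ has a unique representative of degree less than $d$. By the Smith form, $\mathcal M\cong\bigoplus_i\mathbb R[z]/(f_i)$. Put $\nu\doteq\sum_{i\le h}\deg f_i\le nd$.

We first find one $B$ for which the span has dimension $\nu$. Consider $h\times h$ matrices $\Delta$ that are unimodularly equivalent to $\operatorname{diag}(f_1,\dots,f_h)$ and whose $j$th column is $z^{\delta_j}\mathbf 1_j$ plus terms of lower degree, for each $j$. The diagonal matrix itself is of this kind, and always $\sum_j\delta_j=\deg\det\Delta=\nu$.

Suppose that $\delta_i\ge\delta_j+2$, and add $z$ times row $j$ to row $i$. Column $j$ becomes $z^{\delta_j+1}\mathbf 1_i$ plus lower terms. Every other column keeps its degree bound, and the coefficient of $z^{\delta_i}$ in column $i$ is $\xi\mathbf 1_i$ for some real $\xi$. Subtract $\xi z^{\delta_i-\delta_j-1}$ times column $j$ from column $i$. The degree bounds of columns $i$ and $j$ are now $\delta_i-1$ and $\delta_j+1$.

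The bounds still sum to $\deg\det\Delta$, so the matrix of column coefficients at these degrees is invertible. Multiplying on the left by its inverse restores the required form. This operation decreases $\sum_j\delta_j^2$, so after finitely many repetitions all $\delta_j\le\lceil\nu/h\rceil\le L$.

Modulo the columns of the final $\Delta$, each $z^L\mathbf 1_j$ equals a vector of degree less than $L$. Hence the elements $z^i\mathbf 1_j$ with $i<L$ span $\mathbb R[z]^h/\Delta\mathbb R[z]^h$. This module is isomorphic to the $\nu$-dimensional submodule $\bigoplus_{i\le h}\mathbb R[z]/(f_i)$ of $\mathcal M$. The images of the $\mathbf 1_j$ give the required $B$.

The coordinates of the elements $z^iB_j$ in $\mathcal M$ are linear in the coefficients of $B$. We have just shown that some $\nu\times\nu$ minor of their matrix is a nonzero polynomial in these coefficients. With probability at least $1-nd/Z$, their span therefore has dimension at least $\nu$. In that event,

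$$\nu\le\dim\mathcal S=\dim(\mathcal S/f\mathcal S)+\dim f\mathcal S\le h\deg f+\dim f\mathcal M=h\deg f+\sum_{i\le h}(\deg f_i-\deg f)=\nu.$$

Here we used that $\mathcal S$ has $h$ generators. Equality holds throughout, so the span is all of $\mathcal S$, and $f\mathcal M=f\mathcal S\subseteq\mathcal S$. ∎

The second lemma is the order-basis algorithm of Beckermann and Labahn (1994) and Giorgi, Jeannerod and Villard (2003). For a polynomial vector $x$ and an integer vector $s$, put $\deg_sx\doteq\max_i(\deg x_i+s_i)$.

**Lemma 2.** *Let $\Gamma$ be a polynomial matrix with $O(k)$ rows and columns, let $s$ be an integer vector indexed by its columns, and let $\sigma\ge1$. In $O(k^3\sigma\log(2\sigma)+k^2\sigma^2)$ operations and $O(k^2\sigma)$ memory, one can compute a square matrix $\Pi$ of degree at most $\sigma$ and an integer vector $s'$ with two properties. The columns of $\Pi$ are a basis of the module $\{x:\Gamma x\equiv0\bmod z^\sigma\}$, and $\deg_s(\Pi y)=\deg_{s'}y$ for every $y$.*

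*Proof.* Let $\sigma=1$, and order the indices so that $s$ is nondecreasing. Call a column of $\Gamma(0)$ a pivot if it is not in the span of the earlier columns. Gaussian elimination gives a constant unit upper triangular matrix $\Pi_0$ such that $\Gamma(0)\Pi_0$ retains the pivot columns and is zero elsewhere. Neither $\Pi_0$ nor its inverse increases $\deg_s$, so $\Pi_0$ preserves it. Multiply the pivot columns of $\Pi_0$ by $z$, and add one to the corresponding entries of $s$. This gives $\Pi$ and $s'$ in $O(k^3)$ operations.

For $\sigma>1$, truncate $\Gamma$ modulo $z^\sigma$ and put $\sigma_1\doteq\lfloor\sigma/2\rfloor$. Compute $(\Pi_1,s^{(1)})$ for the input $(\Gamma,s,\sigma_1)$. Then compute $(\Pi_2,s')$ for the input $(z^{-\sigma_1}\Gamma\Pi_1,s^{(1)},\sigma-\sigma_1)$. Both properties pass to $\Pi\doteq\Pi_1\Pi_2$ by composition.

The two matrix products are computed by evaluation at $O(\sigma)$ points, ordinary matrix multiplication, and interpolation. They take $O(k^3\sigma+k^2\sigma^2)$ operations. Summing over the recursion gives the stated bounds. ∎

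Suppose that $\deg_sx\le L$ implies $\deg\Gamma x<\sigma$. Call column $i$ of $\Pi$ *short* if $s_i'\le L$. Lemma 2 then has the following consequence.

**(K)** The short columns satisfy $\deg_s\le L$ and lie in the kernel of $\Gamma$. Every kernel vector $x$ with $\deg_sx\le L$ is a polynomial combination of them.

We now describe the procedure. Let $F$ have order $n$, and put $h\doteq2r$ and $L\doteq16d$, so that $hL=kd\ge nd$. If any step cannot be completed as described, the procedure returns the zero tuple of width $3r$.

*Step 1: making the leading coefficient invertible.* Draw a number $a$. Fix a nonzero minor of $F$ of maximal size. Its degree is at most $kd$, so except with probability $kd/Z$ it does not vanish at $a$. In that case $F(a)$ has the largest rank of any $F(\zeta)$.

If $F(a)$ has corank greater than $r$, then so does every $F(\zeta)$, and we return the zero tuple, which is an $r$-reduction. Otherwise Gaussian elimination gives constant matrices $X,Y$ of sizes $n\times r$ and $r\times n$ such that $F_1\doteq F+XY$ is invertible at $a$. Translate the variable so that $a=0$; the output is translated back at the end. The matrix $F^*(z)\doteq z^dF_1(1/z)$ now has degree $d$ and invertible leading coefficient.

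*Step 2: drawing generators.* Draw $B$ as in Lemma 1, and assume the conclusion of that lemma, which fails with probability at most $kd/Z$. Put $G^*\doteq[F^*\ \ B]$. We will use the following fact three times.

**(D)** If $c\in\mathbb R[z]^n$ has degree at most $L+d$ and its class lies in $\mathcal S$, then $c=F^*x+By$ with $\deg x\le L$ and $\deg y<L$.

Indeed, Lemma 1 supplies a representation with $\deg y<L$, and then $\deg x+d=\deg(c-By)\le L+d$.

Let $g$ be the monic generator of the ideal $\{p:p\mathcal M\subseteq\mathcal S\}$. It divides $f=f_{h+1}$, so $\deg g\le nd/(h+1)<L$. Every root of $g$ is a root of $f_1,\dots,f_{h+1}$. Hence $F^*$ has corank greater than $h$ at every real root of $g$.

*Step 3: three kernel computations.* We apply Lemma 2 three times with $\sigma\doteq L+d+1$. In each case the hypothesis of (K) holds.

(a) Take $\Gamma=G^*$ and $s=0$. Applying (D) to $z^LB_j$ gives a kernel vector $(-x;\,z^L\mathbf 1_j-y)$ of degree at most $L$, for each $j$. By subtracting multiples of these, any kernel vector can be reduced to one whose lower block has degree less than $L$. Its upper block then has degree at most $L$ too, since $F^*$ has invertible leading coefficient. So the kernel is generated by vectors of degree at most $L$. By (K), the short columns form a basis $K^*$ of it. There are $h$ of them, because $G^*$ has rank $n$. Let $\delta_1,\dots,\delta_h\le L$ be their degrees.

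The matrix $K^*(\zeta)$ has rank $h$ for every real $\zeta$. Otherwise, for some nonzero constant $y$, the vector $K^*y/(z-\zeta)$ would be a polynomial kernel vector outside the module generated by $K^*$. The leading coefficient vectors of the columns of $K^*$ are also linearly independent, since a dependence would contradict the degree identity in Lemma 2.

(b) Draw $v\in\mathbb R^n$, and take $\Gamma=[G^*\ \ v]$ and $s=0$. The last entries of the kernel vectors form the ideal $\{p:pv\in\mathcal S\}$, which contains $g$. If this ideal is larger than $(g)$, then $(g/\pi)v\in\mathcal S$ for some irreducible factor $\pi$ of $g$. Constant vectors generate $\mathcal M$, so by the minimality of $g$ each such condition confines $v$ to a proper subspace of $\mathbb R^n$. There are at most $kd$ factors. Except with probability $kd/Z$, the ideal is therefore $(g)$.

By (D), some kernel vector of degree at most $L$ has last entry $g$. By (K), we obtain $g$ as the monic greatest common divisor of the last entries of the short columns. Euclid's algorithm finds it in $O(kL^2)$ operations.

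(c) Put $p\doteq z^{L+d-\deg g}g$. Take $\Gamma=[G^*\ \ {-pI}]$, with $s$ equal to $L$ on the last $n$ coordinates and zero elsewhere. The last block of each short column is then constant, and its other entries have degree at most $L$. By (D), every constant vector is the last block of some kernel vector with $\deg_s\le L$. Using (K) and evaluating the last block at $z=0$, we see that the last blocks of the short columns span $\mathbb R^n$. Taking real linear combinations of these columns, in $O(k^3L)$ operations, gives a matrix $M^*$ of degree at most $L$ with $G^*M^*=pI$.

*Step 4: returning to $F_1$.* Define

$$G(z)\doteq z^dG^*(1/z),\qquad q(z)\doteq z^{\deg g}g(1/z),$$

$$\begin{bmatrix}E\\H\end{bmatrix}\doteq z^LM^*(1/z),\qquad\begin{bmatrix}N\\D\end{bmatrix}\doteq K^*(1/z)\operatorname{diag}(z^{\delta_1},\dots,z^{\delta_h}).$$

All of these are polynomials of degree at most $L$, and the first $n$ columns of $G$ form $F_1$. We have

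$$G\,(E;H)=qI,\qquad G\,(N;D)=0.$$

By the two rank statements in (a), the matrix $(N;D)$ has rank $h$ at every real point, including zero.

Since $q(0)=1$, a real root $\zeta$ of $q$ is nonzero and satisfies $g(1/\zeta)=0$. Thus $F_1(\zeta)$ has corank greater than $h$.

At a real point where $q\ne0$, the matrix $G$ has rank $n$, so the columns of $(N;D)$ are a basis of its null space. The solutions of $G\chi=qc$ are therefore the vectors $\chi=(Ec+Ny;\,Hc+Dy)$, each arising from exactly one $y$. Those whose lower block vanishes correspond to the solutions of $F_1x=qc$. We have obtained an $h$-reduction of $F_1$ of width $h$.

*Step 5: returning to $F$.* The procedure returns

$$q,\qquad E,\qquad\tilde N\doteq[N\ \ EX],\qquad\tilde H\doteq\begin{bmatrix}H\\YE\end{bmatrix},\qquad\tilde D\doteq\begin{bmatrix}D&HX\\YN&YEX-qI\end{bmatrix}.$$

This tuple has width $3r$ and degree at most $L$. At a real root of $q$, the corank of $F=F_1-XY$ exceeds $h-r=r$, which is (R1).

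At any other real point, the solutions $x$ of $Fx=qc$ correspond bijectively to the pairs $(x,y')$ with

$$F_1x=q(c+Xy'),\qquad Yx=qy'.$$

By (R2) for $F_1$, these correspond bijectively to the pairs $(y,y')$ with $\tilde D(y;y')+\tilde Hc=0$, through $x=Ec+\tilde N(y;y')$. This is (R2) for $F$.

The three failure probabilities sum to at most $3kd/Z$. The translations of the variable take $O(k^2d^2)$ operations. The remaining work is dominated by the three uses of Lemma 2 with $\sigma=17d+1$. Since $d\le k$, the total is $O(k^3d\log(2d))$ operations and $O(k^2d)$ memory. ∎

### A.3 Proof of Theorem 5

We use three published results. Two $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations with $\omega=2.38$ (Coppersmith & Winograd 1990). A nonsingular matrix can be inverted within the same bound (Bunch & Hopcroft 1974). The Frobenius form of a matrix, together with a similarity transformation, can be computed deterministically within this bound times a polylogarithmic factor (Storjohann 2001). The Frobenius form is block diagonal. Each block has ones on its subdiagonal, an arbitrary last column, and zeros elsewhere.

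We describe a temporary structure that is built at time $s$ and serves $r\doteq4\lceil\sqrt m\rceil$ steps. Compute the Frobenius form $C=T^{-1}A_s^{-1}V_sT$ and the matrix $S\doteq T^{-1}A_s^{-1}$. This takes $O(m^{5/2})$ operations. By (6), for $s\le t\le s+r$ we can maintain

$$SP_t(z)T=I+(\alpha+\beta z)C+UW(z),$$

where $U$ is constant with $t-s$ columns, $W$ has degree at most one, and $\beta$ may now be zero. A step substitutes $\mu_t+\kappa_tz$ for $z$, appends the column $Se_t$ to $U$, and appends the row $w_t(z)^\top T$ to $W$. It costs $O(m^2)$ operations.

To find $\theta_t$, we solve a system with the matrix $SA_tT=I+\alpha C+UW(0)$. Each block of $I+\alpha C$ is unit lower bidiagonal except for its last column. Elimination without row exchanges therefore factors the block in linear time, with all pivots equal to one except possibly the last.

The number of blocks with zero last pivot is the corank of $I+\alpha C$. It is at most $r$, because $A_t$ is nonsingular and $UW(0)$ has rank at most $r$. Add one to the bottom right entry of each such block, and subtract these changes from the low-rank term. This gives

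$$SA_tT=X+U'W',$$

where $X$ is nonsingular, a system with $X$ can be solved in $O(m)$ operations, and $U'$ has at most $2r$ columns. The Woodbury formula now solves the system in $O(mr^2+r^3)=O(m^2)$ operations. Multiplying the right-hand side by $S$ and the solution by $T$ takes another $O(m^2)$.

Finally, global rebuilding has per-step cost $O(m^2+m^{5/2}/r)=O(m^2)$ by (10). ∎

### A.4 Proof of Theorem 6

Take all $\rho_i=1$ and all $\gamma_i=0$, so that $A_t=\epsilon I+\sum_{i<t}\phi_i\phi_i^\top$. Since $t\ge m$, the possible values of $A_t$ include a nonempty open set of positive definite matrices. Fix $\phi_0,\dots,\phi_{t-1}$ so that $A_t$ is positive definite and its $m(m+1)/2$ upper triangular entries are algebraically independent over $\mathbb Q$. Let $R_1=\dots=R_t=0$, $R_{t+1}=1$, $\phi_t=x$ and $\phi_{t+1}=0$. Then

$$\theta_{t+1}=(A_t+xx^\top)^{-1}x=\frac{A_t^{-1}x}{1+x^\top A_t^{-1}x}.\tag{12}$$

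The algorithm first sees $x$ in the step that outputs $\theta_t$. Suppose that this step and the next together use at most $\tau$ arithmetic operations.

By Fubini's theorem, we can fix the random draws so that $\theta_{t+1}$ is returned correctly for a set of $x$ of positive measure. There are countably many finite sequences of comparison outcomes, so one such sequence occurs on a subset of positive measure. Along this computation path, at most $2\tau$ operands are numbers that neither come from $x$ nor are computed during the two steps. Let $\mathbb K$ be the field they generate over $\mathbb Q$.

Each output coordinate is nonconstant, so it is a coordinate of $x$ or the result of an operation. It therefore has the form $p/q$ with $p,q\in\mathbb K[x]$. It agrees with the corresponding coordinate of (12) on a set of positive measure. For coordinate $i$ this gives the polynomial identity

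$$p(x)\,(1+x^\top A_t^{-1}x)=q(x)\,(A_t^{-1}x)_i.$$

Comparing homogeneous parts of lowest degree shows that the linear form $(A_t^{-1}x)_i$ is an exact quotient of two polynomials over $\mathbb K$. Its coefficients therefore lie in $\mathbb K$. Hence $\mathbb K$ contains every entry of $A_t^{-1}$, and so every entry of $A_t$. The transcendence degree of $\mathbb K$ is at most $2\tau$, which gives $2\tau\ge m(m+1)/2$. ∎
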